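# ONE MIRROR AND ONE MINIMUM CUT: WHY LOCAL-ACTION INDISTINGUISHABILITY NEEDS NO EXPANDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that scores a graph edit from its neighborhood can miss the edit's global effect. The main theorem of *The Amortization Ceiling* makes this exact: for every radius and every degree $d\ge4$, some regular graph has two edge swaps that look identical, although one halves the conductance and the other preserves it. Its proof uses high-girth expanders. We prove the full theorem, with the same constants, from two elementary observations. (1) In a mirror-symmetric graph, the two ways of rewiring two distant edges that each join a vertex to its mirror image look identical. (2) A minimum cut that bisects a regular graph determines its conductance. The construction is explicit, and the proof invokes no external theorem.

## 1 INTRODUCTION

Learned rewiring policies aim to rank edits without measuring their outcomes. Anonymous (2026) studies when this fails and supports the experiments with a worst-case result (Theorem 1 there, formalized as Theorem 2 in Appendix J.4).

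**Theorem 1** (Local-action indistinguishability, informal; formal statement and proof in §4)**.** *Whatever the radius $\rho$ and the degree $d\ge4$, arbitrarily large $d$-regular graphs admit two swaps with the same radius-$\rho$ view, of which one halves the conductance and the other preserves it. Choosing between them from that view, with ties broken evenly, loses half of the attainable improvement.*

**The problem.** The original proof joins two copies of a base graph by four edges. It compares a swap of two joining edges with a swap inside one copy. High girth makes these different locations look alike. Expansion and a count over the components of induced forests then locate the sparsest cut. A suitable base graph comes from Friedman's eigenvalue theorem and the distribution of short cycles in random regular graphs (Friedman, 2008; McKay et al., 2004).

**Contributions.** We keep the two-copy layout and change the swaps and the argument.

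1. **Symmetry replaces girth** (Lemma 1). We rewire the *same* two joining edges in the two possible ways. Exchanging the copies near one of these edges turns one view into the other.
2. **Edge-connectivity replaces expansion** (Lemma 2). A copy already has the largest volume allowed in the definition of conductance. It therefore suffices to check that no cut has fewer edges than the cut between the copies.
3. **An explicit base graph replaces a random one.** Any large $d$-regular graph with two edge-disjoint Hamilton cycles works.

## 2 RELATED WORK

**Local lower bounds by rewiring.** The closest work is Anonymous (2026), which supplies the statement, the scorer model and the two-copy, four-edge layout. Its proof is the only earlier one we know. Related lower bounds concern distinguishing *graphs*. Fichtenberger & Vasudev (2017) rewire high-girth expanders to bound the round complexity of conductance testing. Chang et al. (2026) swap edges between two copies of a graph to bound the size of connectivity certificates, following Göös & Suomela (2016).

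**Symmetry and GNN expressiveness.** Equivariant encoders give automorphic vertices equal embeddings, even when the links they would form are inequivalent (Srinivasan & Ribeiro, 2020; Zhang et al., 2021). Lemma 1 adapts this idea to the whole marked neighborhood of a swap.

**Classical constructions.** Our pair of swaps is modeled on the 2-opt move (Croes, 1958): of the two ways to rewire two distant edges of a cycle, one splits it and the other does not. Building highly connected regular graphs on a cyclic group goes back to Harary (1962).

## 3 PROBLEM SETUP

**Cuts.** Graphs are finite and simple. For a vertex set $S$ of $G$, let $e_G(S)$ count the edges inside $S$, and let $\mathrm{cut}_G(S)$ count those leaving it. The graph is *$k$-edge-connected* if $\mathrm{cut}_G(S)\ge k$ for every nonempty proper $S$. In a $d$-regular graph, $S$ has volume $d|S|$, so the cut size and the conductance $h$ are

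$$
\mathrm{cut}_G(S)=d|S|-2e_G(S),\qquad h(G)=\min_{0<|S|\le |V(G)|/2}\frac{\mathrm{cut}_G(S)}{d|S|}. \tag{1}
$$

**Swaps.** The swap $s=((a,b),(a',b'))$ replaces the edges $ab,\ a'b'$ by $ab',\ a'b$, producing $G\circ s$. It is *valid* if its four endpoints are distinct and $G\circ s$ is simple and connected. Its *improvement* is $I(s)=h(G)-h(G\circ s)$. Its *regret* is the largest improvement among the candidates minus $I(s)$.

**Definition 1** (Views and local policies; after Anonymous, 2026)**.** *The view $F_\rho(G,s)$ is the subgraph induced on the vertices at distance at most $\rho$ from an endpoint of $s$, up to isomorphisms respecting the ordered tuple $(a,b,a',b')$. A radius-$\rho$ scorer is a function of this view. A policy in $\Pi_\rho$ maximizes such a score and breaks ties uniformly.*

An example is a message-passing network with at most $\rho$ layers and no global or positional inputs, read out at the four endpoints.

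## 4 WHY THE TWO SWAPS TIE AND THEIR OUTCOMES DIFFER

**Construction (base graph).** Fix $\rho\ge0$ and $d\ge4$, and let $n\ge d^{2\rho+3}$ be a power of two. Define $H$ on $\mathbb Z_n$ by joining each even $i$ to $i+t$ for the $d$ odd offsets

$$t=-3,\,-1,\,1,\,3,\,\dots,\,2d-5 .$$

These are distinct modulo $n$, so $H$ is simple and $d$-regular. The offsets $\pm1$ form a Hamilton cycle. The offsets $\pm3$ form an edge-disjoint one, since $\gcd(3,n)=1$. Each cycle crosses every nontrivial cut at least twice, so $H$ is 4-edge-connected.

A ball of radius $2\rho+2$ has at most $1+d+\dots+d^{2\rho+2}<n$ vertices. Hence there are vertices $u,x$ at distance at least $2\rho+3$. Choose edges $uv$ and $xy$, which are necessarily vertex-disjoint. Deleting them leaves a 2-edge-connected graph $H^-$.

**Construction (mirror gadget).** Take two copies of $H^-$ on vertex sets $V_1,V_2$, called the *sides*, and write $w_i$ for the copy of $w$ in $V_i$. Add the edges

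$$u_1u_2,\qquad v_1v_2,\qquad x_1x_2,\qquad y_1y_2 .$$

The resulting graph $G$ is $d$-regular on $2n$ vertices, and the *mirror* $\sigma:w_1\leftrightarrow w_2$ is an automorphism of it. Both of our swaps remove $u_1u_2$ and $x_1x_2$:

$$
\begin{aligned}
s_1&=((u_1,u_2),(x_2,x_1)) &&\text{inserts } u_1x_1,\ u_2x_2,\\
s_2&=((u_1,u_2),(x_1,x_2)) &&\text{inserts } u_1x_2,\ u_2x_1.
\end{aligned}
$$

The inserted edges are new because $u$ and $x$ are nonadjacent. Thus $G_1=G\circ s_1$ and $G_2=G\circ s_2$ are simple and $d$-regular. The number $\kappa$ of edges between the sides is $4$ in $G$ and $G_2$, and $2$ in $G_1$.

**Lemma 1** (The mirror exchanges the views)**.** *$F_\rho(G,s_1)=F_\rho(G,s_2)$.*

*Proof.* Let $U$ and $X$ be the sets of vertices within distance $\rho$ of $\{u_1,u_2\}$ and of $\{x_1,x_2\}$. Erasing subscripts turns a path in $G$ into a walk in $H$ that is no longer. The two pairs are therefore at distance at least $2\rho+3$, so $U$ and $X$ are disjoint and no edge joins them.

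The mirror preserves $\{x_1,x_2\}$, hence also $X$. So the map equal to the identity on $U$ and to $\sigma$ on $X$ is an automorphism of $G[U\cup X]$. It sends $(u_1,u_2,x_2,x_1)$ to $(u_1,u_2,x_1,x_2)$. □

**Lemma 2** (The sides form a minimum cut)**.** *Each $G'\in\{G,G_1,G_2\}$ is connected and has $h(G')=\kappa/(dn)$.*

*Proof.* It suffices to show that $\mathrm{cut}_{G'}(S)\ge\kappa$ whenever $0<|S|\le n$. Then $G'$ is connected, and every ratio in (1) is at least $\kappa/(dn)$, with equality at $S=V_1$.

Say that $S$ *splits* a side if it contains some but not all of its vertices. If $S$ splits neither side, it is a side and its cut is $\kappa$. Each split side contributes at least two cut edges, since it carries a copy of $H^-$. This settles $G_1$, and also the case in which both sides are split.

In the remaining case, $G'\in\{G,G_2\}$ and $S$ splits exactly one side. Since $|S|\le n$, it lies within that side, and we may regard it as a nonempty proper subset of $V(H)$. The side induces $H^-\subseteq H$, so

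$$\mathrm{cut}_{G'}(S)=d|S|-2e_{H^-}(S)\ \ge\ d|S|-2e_H(S)=\mathrm{cut}_H(S)\ \ge\ 4. \qquad\square$$

**Theorem 2** (Formal version of Theorem 1)**.** *Let $\rho\ge0$ and $d\ge4$. For arbitrarily large $n$, some connected $d$-regular graph $G$ on $2n$ vertices has valid swaps $s_1,s_2$ such that:*

*(i) $F_\rho(G,s_1)=F_\rho(G,s_2)$, so they tie under every radius-$\rho$ scorer.*

*(ii) $h(G)=h(G\circ s_2)=4/(dn)$ and $h(G\circ s_1)=2/(dn)$. Thus $I(s_1)=2/(dn)$ and $I(s_2)=0$.*

*(iii) Given the candidates $\{s_1,s_2\}$, every policy in $\Pi_\rho$ has expected regret $1/(dn)$, which is half the best improvement. It reaches the band $h\in[0,3/(dn)]$ with probability $\frac12$, whereas an oracle that evaluates $h$ always reaches it.*

*Proof.* Take the mirror gadget. Lemma 1 gives (i). Lemma 2 gives (ii) and the connectivity required for validity. By (i), the policy picks each swap with probability $\frac12$. By (ii), their regrets are $0$ and $2/(dn)$, and only $s_1$ reaches the band. □

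## 5 DISCUSSION

**What does the base graph need?** The proof uses only that $H$ is $d$-regular, 4-edge-connected and has at least $d^{2\rho+3}$ vertices. Every such graph yields an example, however many short cycles it has and however poorly it expands.

**Would a deeper network break the tie?** Not if it scores a swap from the four endpoint embeddings of a deterministic, permutation-equivariant encoder of $G$. Since $\sigma$ is an automorphism of the whole graph, $x_1$ and $x_2$ receive equal embeddings. The two swaps then present the same ordered tuple, at any depth and even with global attention.

**Are the restrictions essential?** Appendix A shows that the swaps can be made vertex-disjoint, and that the theorem also holds for $d=3$. Neither fact is needed above.

## 6 LIMITATIONS

(1) Like the original, the theorem is a worst-case statement about conductance and a two-candidate decision. We do not address the spectral-gap separation left open by Anonymous (2026). (2) The original lemmas give two by-products outside the theorem: uniqueness of the sparsest cut, and a common view for all swaps of well-separated edges. We neither use nor claim them. (3) Symmetry-breaking inputs, such as identifiers or signed eigenvectors, may separate the swaps.

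## REPRODUCIBILITY STATEMENT

Sections 3–4 contain the entire proof. No step depends on computation or on a cited result.

## A EXTENSIONS

### A.1 Swaps with no common endpoint

**Proposition 1** (Disjoint swaps)**.** *The swaps in Theorem 2 can be chosen vertex-disjoint.*

*Proof.* In the explicit graph $H$, take $(u,v,x,y)=(0,\,1,\,n/2,\,n/2+1)$. Every offset has absolute value less than $2d$, so the distance from $u$ to $x$ is at least $n/(4d)\ge4^{2\rho+1}\ge2\rho+3$.

The reflection $i\mapsto1-i$ sends the edge $\{i,i+t\}$, with $i$ even, to $\{j,j+t\}$, with $j=1-i-t$ even. It is therefore an automorphism of $H$, and it exchanges $u\leftrightarrow v$ and $x\leftrightarrow y$. Applied on both sides, it gives an automorphism of $G$ carrying $s_2$ to $s_2'=((v_1,v_2),(y_1,y_2))$. So $s_2'$ has the same view as $s_2$ and an isomorphic outcome. It shares no endpoint with $s_1$. □

### A.2 Cubic graphs

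**Proposition 2** (Degree three)**.** *Theorem 2 also holds for $d=3$.*

*Proof.* For even $n\ge3^{2\rho+3}$, let $H$ be the cycle on $\mathbb Z_n$ together with the chords $\{i,i+n/2\}$. Suppose $2\le|S|\le n/2$. If $S$ is an arc of the cycle, its cut is $2+|S|\ge4$. Otherwise the cycle alone contributes at least four cut edges. So every nontrivial cut has at least four edges, except those isolating a single vertex.

Build the gadget as before. The graph $H^-$ is still 2-edge-connected, since no vertex loses two edges. Lemma 1 is unchanged. In Lemma 2, only the last case needs attention, and only for $|S|\in\{1,n-1\}$. A singleton has ratio $1\ge4/(3n)$. A set of $n-1$ vertices contains both ends of a deleted edge, so $\mathrm{cut}_{G'}(S)\ge\mathrm{cut}_H(S)+2=5$. Thus both lemmas hold, and the theorem follows as before. □

Degree three is the smallest possible: a valid swap on a connected 2-regular graph returns a cycle of the same length, so it cannot change the conductance.
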